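# Sharp Error Exponents for Voting with Evidence Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

*An evidence forest classifies an image by adding up the training histograms of the leaves that its descriptors reach. Martínez-Muñoz et al. gave an exponential error bound for this rule and concluded that voting evidence always beats voting decisions. We show that both claims can fail, and we replace them by sharp results. We work with two classes, equal leaf sizes, and trees that are fixed before the labels are drawn. First, we prove a finite-sample bound for a centered and damped evidence vote. It allows unequal leaf margins and arbitrarily dependent trees that share one training set. Second, we prove that for weak margins its exponent is minimax optimal, including the leading constant. This holds for single trees and for forests whose overlap is the reciprocal of an integer, under divisibility conditions, at every scaling of the sample sizes and the number of leaves for which the exponent diverges. Third, we determine the optimal weak-margin exponent for a single tree with equal margins, which is the original model. Related results for classifying samples over large alphabets determine such exponents only up to constant factors.*

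## 1. Introduction

Many recognition systems represent an image as a bag of descriptors, each of which says little about the category. Their accuracy depends on how this weak information is combined. Martínez-Muñoz et al. [13] proposed *voting evidence*, in which a descriptor contributes the whole class histogram of the leaf that it reaches. The usual alternative is *voting decisions*, in which it contributes only the majority class of that leaf.

Their analysis considers $d$ detections, $C$ training descriptors per leaf, and an effective margin $\pi\gamma$. We write $\delta=2\pi\gamma$; outside this product, $\pi$ has its usual meaning. Their main result [13, Prop. 2] and its extension to $T$ trees state that

$$\epsilon_{ve}\le \exp[-8dCT(\pi\gamma)^4]=\exp[-dCT\delta^4/2]. \tag{1}$$

The argument treats all the training labels met by an image as independent trials. There are three obstacles to this. First, the labels in one leaf share the true class of that leaf. Second, different detections can reach the same leaf. Third, different trees store the same labels. As a result, (1) is false even for one tree.

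A closely related problem has been studied as *likelihood-free hypothesis testing*. Huang and Meyn [11] found the order of the optimal error exponent for sparse samples, and showed that a plain quadratic statistic can miss it. Gerber and Polyanskiy [7] found the trade-off between training and test sample sizes. Gerber, Han and Polyanskiy [5] obtained the dependence on the error probability, up to constant factors, for distributions with bounded densities. Gerber et al. [6] analyzed kernel statistics, with unspecified constants and a gap in the dependence on the error probability. Kumar, Pote and Scarlett [12] treated unequal training samples up to logarithmic factors. These papers allow unknown cell masses, so their models are broader than ours in that respect, but they do not identify the leading constant. Ndaoud [14] obtained a sharp constant for Gaussian mixtures, using a Gaussian prior and an inner-product rule. His rate corresponds to the case of (2) below in which $\kappa=1$ and the term $d\delta^2/L$ is negligible.

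In this paper we account for all three kinds of dependence and find the constant. Let each tree have $L$ leaves, with margins bounded by $\eta$ and of standard deviation at least $\delta$. Let $\kappa$ measure the overlap between trees, so that $\kappa=1$ for one tree and $\kappa=1/T$ in the most favorable case. We prove that a damped evidence vote satisfies

$$\epsilon\le\exp\left[-\frac{dC\delta^4}{2(1+\eta)^2\,(\kappa+C\delta^2+d\delta^2/L)}\right]. \tag{2}$$

The three terms in the denominator answer the three obstacles. Proposition 2 gives a slightly stronger exponent, and Proposition 3 shows that no classifier improves it for weak margins, under the conditions stated there. Proposition 4 solves the equal-margin model of [13] for weak margins.

Several of our tools are borrowed. The damping follows Catoni [1], and Gupta and Price [8] used tail damping to obtain sharp constants in uniformity testing. The Gaussian comparison for quadratic forms is that of Hsu, Kakade and Zhang [10]. The lower bounds combine random perturbations, as in Paninski [15], with the tilting method of Shannon, Gallager and Berlekamp [16].

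Sec. 2 specifies the trees and descriptors, and Sec. 3 describes the classifiers. Sec. 4 summarizes the results. Sec. 5 contains the formal statements and proofs, and Sec. 6 concludes.

## 2. Trees and Descriptors

**Training data.** There are $n=LC$ training descriptors. Their labels $Y_i\in\{\pm1\}$ are independent, with unknown means $m_i$ whose average is $\bar m$. Each of $T$ fixed trees partitions the descriptors into $L$ leaves of size $C$. The *margin* $\delta_{\tau\ell}$ is the average of $m_i$ over leaf $\ell$ of tree $\tau$.

**Detections.** An image of class $y\in\{\pm1\}$ yields $d$ i.i.d. detections, independent of the labels. In accordance with Bayes' rule for leaves of equal mass, a detection reaches leaf $\ell$ of tree $\tau$ with probability

$$\frac{1+y\delta_{\tau\ell}}{L(1+y\bar m)}. \tag{3}$$

The joint law of its leaves in different trees is arbitrary.

**Overlap.** For a detection $z$, let $w_i(z)$ be the fraction of trees in which $z$ shares a leaf with training descriptor $i$. Then $|w(z)|^2/C$ is the average fraction of descriptors common to the leaves reached by $z$ in two randomly chosen trees. It lies in $[1/T,1]$.

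For $0<\delta\le\eta<1$ and $0<\kappa\le1$, let $\mathcal F(\delta,\eta,\kappa)$ be the class of models satisfying

$$\frac1{TL}\sum_{\tau,\ell}(\delta_{\tau\ell}-\bar m)^2\ge\delta^2,\qquad |\delta_{\tau\ell}|\le\eta,\qquad E_y|w(z)|^2\le\kappa C\quad(y=\pm1).$$

**Equal margins.** In the *equal-margin model*, $T=1$, $L$ is even, and $m_i=\delta s_\ell$ throughout leaf $\ell$. The signs $s_\ell$ are unknown, and half of them are positive. This is the model of [13] with the number of leaves made explicit.

A classifier knows the parameters of the class. It sees the partitions, the labels, and the leaves reached by the detections. Its *worst-case error* is its largest error probability over the class and over $y$. Throughout,

$$t=C\delta^2,\qquad u=d\delta^2/L,\qquad \theta=\operatorname{artanh}\delta .$$

Thus $t$ and $u$ are the signal-to-noise ratios per leaf of the training set and of the image.

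## 3. Classification Architectures

Each classifier predicts the sign of a sum, with ties broken at random. For one tree, let $S_\ell$ be the sum of the labels in leaf $\ell$.

**Voting decisions and voting evidence.** A detection in leaf $\ell$ votes $\operatorname{sign}S_\ell$ or $S_\ell$, respectively.

**Voting damped evidence.** Define

$$f(\omega)=\frac{2\omega\sqrt{tu}-\omega^2(t+u)}{2(1-\omega^2)},\qquad g_\kappa(t,u)=\max_{0\le\omega<1}\Big\{f(\omega)+\frac\kappa2\log(1-\omega^2)\Big\}. \tag{4}$$

Let $\omega$ be a maximizer and set $\lambda=\omega\sqrt{L/(Cd)}$. A detection $z$ votes

$$\operatorname{arsinh}\frac{\lambda G(z)}{1+\eta},\qquad G(z)=\sum_i\Big(w_i(z)-\frac1L\Big)Y_i .$$

Here $G(z)$ is the evidence averaged over the trees, minus the evidence in an average leaf. The rule does not need the individual margins.

**Voting by leaves.** This rule is for the equal-margin model. Put $\mu=(1-\sqrt\delta)d/L$ and draw $d'\sim\mathrm{Poisson}(L\mu)$. If $d'>d$, guess. Otherwise let $N_\ell$ count how many of the first $d'$ detections reach leaf $\ell$. Each leaf then casts the single vote

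$$\operatorname{artanh}\big[\tanh(\theta S_\ell)\tanh(\theta N_\ell-\mu\delta)\big]. \tag{5}$$

This has the form of Gallager's update for a parity check [4].

## 4. Results

### 4.1. Qualitative Results

Consider one tree with $C=40$ and $d=200$, the values used in [13], and with $\pi\gamma=0.15$. Bound (1) gives $e^{-32.4}$. Lemma 1 below shows that every classifier has worst-case error above $e^{-14.6}$. The error of voting evidence is the same for all $s$ and $y$ by symmetry, so it violates (1).

The ranking of the two original rules also depends on $t$. With many leaves, many detections and weak margins, evidence is better for $t<t_*\approx1.41$, and decisions are better for $t>t_*$.

Evidence is nevertheless optimal in another sense. When the margins are weak and may be unequal, damped evidence has the best possible worst-case exponent.

### 4.2. Quantitative Results

For independent standard normal variables $A$ and $B$, define

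$$h(t,u)=\frac{t+u}2-\log E\sqrt{\frac{\cosh(2\sqrt t\,A)+\cosh(2\sqrt u\,B)}2}. \tag{6}$$

Table 1 lists the exponents. We have $h>g_1$ for all $t,u>0$, so equal margins make the problem strictly easier at fixed $(t,u)$. When $t,u\ll\kappa=1/T$, the exponent $Lg_\kappa$ is at least $(1-o(1))dCT\delta^4/2$. In that regime, and for small $\eta$, damped evidence delivers the exponent announced in (1).

**Table 1.** Leading term of $-\log(\text{error})$ for weak margins. The conditions are given in the propositions.

| Setting | Classifier | Exponent | Proposition |
|---|---|---|---|
| Equal margins, $L\to\infty$ | decisions | $\frac12d\delta^2\operatorname{erf}(\sqrt{t/2})^2$ | 1 |
| Equal margins, $L\to\infty$ | evidence | $\frac12d\delta^2\,t/(1+t)$ | 1 |
| Forests in $\mathcal F$ | damped evidence (optimal) | $L\,g_\kappa(t,u)$ | 2, 3 |
| Equal margins | optimal | $L\,h(t,u)$ | 4 |

## 5. Mathematical Model

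We start with a single tree and a limit that applies to every classifier.

**Lemma 1.** In the equal-margin model, with $j=\min(d,n)$, every classifier has worst-case error at least $\frac12(1-\delta^2)^{j/2}e^{-\theta\sqrt j}$.

**Proof:** The hypotheses $(s,+1)$ and $(s,-1)$ differ only in the law of the $d$ detections. The hypotheses $(s,+1)$ and $(-s,-1)$ differ only in the law of the $n$ labels. Take the pair in which $j$ observations differ. Their likelihood ratios against the uniform law are $(1-\delta^2)^{j/2}e^{\pm\theta U}$, where under that law $U$ is a sum of $j$ fair signs. The average of the two errors is therefore at least $\frac12(1-\delta^2)^{j/2}Ee^{-\theta|U|}$. Apply Jensen's inequality and $E|U|\le\sqrt j$. □

Next we compare the two original rules in the limit $L\to\infty$ with $C,d,\delta$ fixed. The detections then reach distinct leaves and cast independent votes. We use Hoeffding's lemma [9]: a sign $\xi$ satisfies $Ee^{x\xi}\le e^{xE\xi+x^2/2}$ for all real $x$.

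**Proposition 1.** In this limit of the equal-margin model,

$$\epsilon_{ve}\le\exp\Big[-\frac{dC\delta^4}{2(1+C\delta^2)}\Big].$$

Let $I_{ve}$ and $I_{vd}$ be the limits of $-d^{-1}\log\epsilon$ as $d\to\infty$ for voting evidence and voting decisions. If $\delta\to0$ and $C\delta^2\to t\in(0,\infty)$, then

$$2I_{ve}/\delta^2\to t/(1+t),\qquad 2I_{vd}/\delta^2\to\operatorname{erf}(\sqrt{t/2})^2 .$$

There is a number $t_*>0$ such that the first limit is larger for $t<t_*$ and the second is larger for $t>t_*$.

**Proof:** Multiplied by $y$, a vote has the law of $\xi S$ or $\xi\operatorname{sign}S$. Here $\xi$ is a sign of mean $\delta$, and $S$ is an independent sum of $C$ independent signs of mean $\delta$. Applying Hoeffding's lemma to $S$ and then to $\xi$ gives

$$Ee^{-x\xi S}\le\exp[-xC\delta^2+x^2C(1+C\delta^2)/2].$$

The choice $x=\delta^2/(1+C\delta^2)$ proves the bound.

Let $\phi$ be $S/\sqrt C$ or $\operatorname{sign}S$. Cramér's theorem [3] gives $I=-\log\min_xEe^{-x\delta\xi\phi}$. Since $\phi$ is uniformly sub-Gaussian,

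$$\delta^{-2}\log Ee^{-x\delta\xi\phi}=\tfrac12x^2E\phi^2-xE\phi+o(1).$$

The left side is convex in $x$ and its limit is a strictly convex quadratic, so the minima converge. Hence $2I/\delta^2\to\lim(E\phi)^2/E\phi^2$. Both limits follow because $S/\sqrt C$ converges to $N(\sqrt t,1)$ with its moments.

Finally, $\operatorname{erf}(\sqrt{t/2})-\sqrt{t/(1+t)}$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $3\log(1+t)-t-\log(\pi/2)$. This function is concave, negative near $0$ and $\infty$, and positive at $2$. The difference therefore decreases, increases, and then decreases to zero. It changes sign exactly once, from negative to positive. □

Before turning to forests, we collect some properties of $g_\kappa$ and $h$. Directly from (4), $g_\kappa(t,u)=\kappa\,g_1(t/\kappa,u/\kappa)$.

**Lemma 2.** For $t,u>0$, the maximum in (4) is attained, and

$$g_\kappa\ge\frac{tu}{2(\kappa+t+u)},\qquad \frac{\min(t,u)}2\Big(1-\frac2{\sqrt{\max(t,u)}}\Big)\le g_1<h\le\frac{\min(t,u)}2 .$$

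**Proof:** By symmetry assume $t\ge u$. The identity

$$f(\omega)=\frac u2-\frac{(\sqrt u-\omega\sqrt t)^2}{2(1-\omega^2)}$$

shows that the objective in (4) tends to $-\infty$ as $\omega\to1$, so the maximum is attained.

We use $\log(1-\omega^2)\ge-\omega^2/(1-\omega^2)$. The first bound follows on taking $\omega=\sqrt{tu}/(\kappa+t+u)$. The second is trivial for $t\le1$. For $t>1$, take $\beta=t^{-1/2}$ and $\omega=(1-\beta)\sqrt{u/t}$. Then $1-\omega^2\ge\beta$, so $f(\omega)\ge u(1-\beta)/2$ and $\frac12\log(1-\omega^2)\ge-u\beta/2$.

Let $p_y$ be the equal mixture of the two normal laws with identity covariance and means $\pm(\sqrt t,y\sqrt u)$. Then $e^{-h}=\int\sqrt{p_+p_-}$. A Gaussian integral gives $E_{p_y}e^{-y\omega AB}=e^{-f(\omega)}/\sqrt{1-\omega^2}$ for both $y$. Cauchy–Schwarz now yields $h\ge g_1$. Equality would require $p_+/p_-\propto e^{2\omega AB}$ at the maximizer $\omega>0$. This is impossible, because $p_+/p_-$ is bounded in $A$ for fixed $B$.

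Lastly, $\cosh(2\sqrt uB)\ge1$ shows that the square root in (6) is at least $\cosh(\sqrt tA)$. Its mean is $e^{t/2}$, so $h\le u/2$. □

The following bound replaces (1). Together with Lemma 2, it implies (2).

**Proposition 2.** For all $L,C,d,T$, every model in $\mathcal F(\delta,\eta,\kappa)$, and both classes, the error of voting damped evidence is at most

$$\exp\Big[-\frac{L\,g_\kappa(t,u)}{(1+\eta)^2}\Big].$$

**Proof:** Fix $y$, and put $c=1+\eta$ and $c_y=1+y\bar m\le c$. Let $P_\tau$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that sum to zero and are constant on the leaves of tree $\tau$. Let $K$ be the average of the $P_\tau$. Then $0\preceq K\preceq I$ and $m^\top Km\ge Lt$.

Let $v_{\tau\ell}$ be the indicator vector of a leaf minus $\mathbf 1/L$. Then

$$\sum_\ell v_{\tau\ell}=0,\qquad\sum_\ell\delta_{\tau\ell}v_{\tau\ell}=P_\tau m,\qquad\sum_\ell v_{\tau\ell}v_{\tau\ell}^\top=CP_\tau .$$

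We have $G(z)=\langle v,Y\rangle$, where $v=w(z)-\mathbf 1/L$ is the average of the vectors $v_{\tau\ell}$ reached by $z$. By (3), the convexity of $v\mapsto vv^\top$, and $|v|^2=|w|^2-C/L$,

$$E_yv=\frac{yKm}{Lc_y},\qquad E_yvv^\top\preceq\frac{cC}{c_yL}K,\qquad E_y|v|^2\le\kappa C .$$

Set $\alpha=d\lambda/L=\omega\sqrt{u/t}$ and $\Gamma=d\lambda^2(c_y/c)E_yvv^\top$. Then

$$0\preceq\Gamma\preceq\omega^2K,\qquad\operatorname{tr}\Gamma\le\omega^2\kappa L. \tag{7}$$

We first average over the detections. For all real $x$,

$$e^{-\operatorname{arsinh}x}=\sqrt{1+x^2}-x\le1-x+x^2/2 .$$

Given $Y$, the Chernoff bound therefore shows that the error is at most $\min\{1,e^{H/(cc_y)}\}\le e^{H/c^2}$, where

$$H=-\alpha\langle Km,Y\rangle+\tfrac12Y^\top\Gamma Y .$$

By Jensen's inequality, it suffices to prove $Ee^H\le e^{-Lg_\kappa}$.

We now average over the labels. For a standard normal vector $Z$, we have $e^{Y^\top\Gamma Y/2}=E_Ze^{\langle\Gamma^{1/2}Z,Y\rangle}$. By Hoeffding's lemma, replacing $Y$ with a $N(m,I)$ vector can therefore only increase $Ee^H$. Evaluating the Gaussian integral, with $a=(I-\alpha K)m$, gives

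$$2\log Ee^H\le a^\top(I-\Gamma)^{-1}a-|m|^2-\log\det(I-\Gamma). \tag{8}$$

By (7), $(I-\Gamma)^{-1}\preceq(I-\omega^2K)^{-1}$. The function $x\mapsto(1-\alpha x)^2/(1-\omega^2x)$ is convex on $[0,1]$. It thus lies below its chord, which is $1-2xf(\omega)/t$. Apply this to the eigenvalues of $K$. Since $f(\omega)\ge0$ at the maximizer,

$$a^\top(I-\Gamma)^{-1}a-|m|^2\le-\frac{2f(\omega)}t\,m^\top Km\le-2Lf(\omega).$$

The eigenvalues of $\Gamma$ lie in $[0,\omega^2]$. The convexity of $-\log(1-x)$ and (7) give $-\log\det(I-\Gamma)\le-\kappa L\log(1-\omega^2)$. Substituting both estimates in (8) finishes the proof. □

To show that this exponent cannot be improved, we draw the margins at random and study one leaf. Fix a symmetric law $\nu$ on $[-R,R]$ with no atom at zero, and draw $r\sim\nu$. Given $r$ and $y$, each of the following consists of two independent observations.

- A *Poisson leaf* consists of a sum $S$ of $C$ independent signs of mean $\delta r$, and a count $N\sim\mathrm{Poisson}(\mu(1+y\delta r))$. Here $t=C\delta^2$ and $u=\mu\delta^2$.
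- A *Gaussian leaf* consists of $A\sim N(\sqrt t\,r,1)$ and $B\sim N(y\sqrt u\,r,1)$.

In either case, let $p_y$ be the law of the observations after averaging over $r$. Define

$$b=\int\sqrt{p_+p_-},\qquad Q=\sqrt{p_+p_-}\,/\,b .$$

For a standard normal $Z$, put $J(v)=E\big[E[r\mid\sqrt v\,r+Z]^2\big]/v$ when $v>0$, and $J(0)=(Er^2)^2$.

**Lemma 3.** Let $\delta\to0$ and $(t,u)\to(t_0,u_0)\in[0,\infty)^2$.

(a) If $t_0u_0>0$, then $b$ and the posterior moments $E_QE[r^j\mid S,N,y]$, $j=1,2$, converge to their values for the Gaussian leaf at $(t_0,u_0)$.

(b) If $t_0u_0=0$, then $1-b=(\frac12+o(1))\,tu\,J(t_0+u_0)$ for both kinds of leaf.

**Proof:** For the Poisson leaf put $A=S/\sqrt C$ and $B=(N-\mu)/\sqrt\mu$. Write $E_0$ for expectation when $r=0$.

(a) Under $E_0$, the pair $(A,B)$ converges to a standard normal pair. The likelihood ratio of $(r,y)$ against $r=0$ is

$$\exp\big[r(\sqrt{t_0}A+y\sqrt{u_0}B)-r^2(t_0+u_0)/2+o(1)\big],$$

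uniformly for $|r|\le R$ and bounded $(A,B)$. Its second moment under $E_0$ is $(1+\delta^2r^2)^Ce^{ur^2}$, which is bounded. Both $b$ and $b$ times a posterior moment are $E_0$-expectations of continuous functions of the $\nu$-integrals of these ratios against $1,r,r^2$. These functions are at most a constant times the sum of the two mixture likelihood ratios. Uniform integrability gives the claim.

(b) Take $y$ uniform, and put $\rho=|r|$ and $\theta_\rho=\operatorname{artanh}(\delta\rho)$. Given $\rho$, the signs of $r$ and $yr$ are independent, and hence so are $S$ and $N$. The posterior means of these two signs are

$$X=\tanh(\theta_\rho S),\qquad W=\tanh(\theta_\rho N-\mu\delta\rho).$$

Thus $D=E[y\mid S,N]=E[XW\mid S,N]$, and

$$1-b=E\big[1-\sqrt{1-D^2}\big]=\tfrac12ED^2+O(ED^4).$$

Uniformly in $\rho$, the conditional second and fourth moments of $\delta S$ are $O(t)$ and $O(t^2)$. Those of $\delta(N-\mu)$ are $O(u)$ and $O(u^2+\delta^2u)$. The same bounds hold for $X$ and $W$, so $ED^4=o(tu)$. Since $|\tanh x-x|\le x^2$, we also have, in conditional $L^2$ and uniformly in $\rho$,

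$$X/\sqrt t-\rho A\to0\ \text{ if }t\to0,\qquad W/\sqrt u-\rho B\to0\ \text{ if }u\to0 .$$

Suppose that $u\to0$, and put $F=\rho X/\sqrt t$. Conditional independence gives

$$ED^2/(tu)=E\big[B^2E[F\mid S,N]^2\big]+o(1).$$

Here $|F|\le F_*$, where $F_*$ is a constant multiple of $|A|$ and $EF_*^2=O(1)$.

Given $\rho$, the density of $N$ relative to $\mathrm{Poisson}(\mu)$ lies between $e^{-\Delta}$ and $e^{\Delta}$, where $\Delta=c(\sqrt u|B|+u)$ for a constant $c$. Observing $N$ therefore changes the posterior density of $\rho$ by a factor within $e^{\pm2\Delta}$. Since $E_0B^2=1$, it follows that

$$\Big|E\big[B^2E[F\mid S,N]^2\big]-E\big[E[F\mid S]^2\big]\Big|\le3\,EF_*^2\;E_0\big[B^2(e^{2\Delta}-1)\big]. \tag{9}$$

For $x$ equal to any fixed multiple of $\delta$,

$$E_0\big[B^2e^{x(N-\mu)}\big]=e^{\mu(e^x-1-x)}\big(e^x+\mu(e^x-1)^2\big)\to1 .$$

Together with $(e^{|z|}-1)^2\le e^{2z}+e^{-2z}-2$ and Cauchy–Schwarz, this shows that the right side of (9) tends to zero.

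It remains to evaluate $E[F\mid S]=E[r\mid S]/\sqrt t$. If $t_0>0$, its second moment tends to $J(t_0)$ by the argument in (a). If $t_0=0$, it equals $A\,E[\rho^2\mid S]$ up to $o(1)$ in $L^2$. Apply the comparison (9) again, now removing the conditioning on $S$, and use

$$E_0[A^2e^{xS}]=(\cosh x)^C\big(1+(C-1)\tanh^2x\big)\to1 .$$

The second moment then tends to $(E\rho^2)^2=J(0)$.

If $t\to0$ and $u_0>0$, exchange the roles of $S$ and $N$. In this case $F=\rho W/\sqrt u$ is bounded, and the limit is $J(u_0)$. For the Gaussian leaf the same proof applies, with $X=\tanh(\sqrt t\rho A)$, $W=\tanh(\sqrt u\rho B)$ and $E_0[A^2e^{xA}]=e^{x^2/2}(1+x^2)$. □

Multiplying $\mu$ by $1\pm\sqrt\delta$ does not affect the conclusions of Lemma 3. We use this freedom to pass between Poisson counts and exactly $d$ detections.

**Lemma 4.** Let $\delta\to0$, let $(t,u)$ have a finite limit, and let $Ltu\to\infty$. Take $L$ independent Poisson leaves with $\mu=(1+\sqrt\delta)d/L$. Let $\Omega\subset[-R,R]^L$ have positive prior probability, and let $\Pi_y$ be its posterior probability given the observations and $y$. Suppose that $\min_y\Pi_y\ge q$ with $Q^L$-probability tending to one, where $q\ge\nu^L(\Omega)e^{-O(Ltu)}$.

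Consider the single trees with $m_i=\delta r_\ell$ on leaf $\ell$, for $r\in\Omega$. The worst-case error $\epsilon$ of any classifier over these trees satisfies

$$-\log\epsilon\le-L\log b+\log\big(\nu^L(\Omega)/q\big)+o(Ltu).$$

**Proof:** Given their total, the Poisson counts are multinomial with probabilities (3). The total is smaller than $d$ with probability at most $e^{-c\delta d}$, for a constant $c>0$. The sums $S_\ell$ and the counts are sufficient statistics. So the classifier yields a test for the Poisson leaves with error at most $\epsilon+e^{-c\delta d}$.

Put $\Lambda=\sum_\ell\frac12\log(p_+/p_-)(S_\ell,N_\ell)$. Under the prior $\nu^L(\cdot\mid\Omega)$ and uniform $y$, every test has error at least

$$\frac{b^L}{2\nu^L(\Omega)}\,E_{Q^L}\min_y\big(e^{y\Lambda}\Pi_y\big).$$

The map $S\mapsto-S$ exchanges $p_+$ and $p_-$, so each summand of $\Lambda$ is symmetric under $Q$. Its hyperbolic cosine has mean $1/b$. Its variance is thus at most $2(1/b-1)$, which is $O(tu)$ by Lemma 3. Hence $\Lambda=o(Ltu)$ in probability, and the displayed error is at least $qb^Le^{-o(Ltu)}/\nu^L(\Omega)$.

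This lower bound is at least $e^{-O(Ltu)}$. Since $Ltu=O(d\delta^2)=o(\delta d)$, the term $e^{-c\delta d}$ is negligible. □

**Proposition 3.** Let $\kappa=1/k$, where the integer $k$ divides $T$ and $L/k$ is an even integer. This includes a single tree, with $k=T=1$. Let all parameters vary in any way such that

$$\eta\to0,\qquad\eta/\delta\to\infty,\qquad\frac{Ltu}{\kappa+t+u}\to\infty .$$

Then the smallest worst-case error $\epsilon^*$ over $\mathcal F(\delta,\eta,\kappa)$ satisfies

$$-\log\epsilon^*=(1+o(1))\,L\,g_\kappa(t,u),$$

and voting damped evidence attains this exponent.

**Proof:** Proposition 2 shows that the exponent is attained. We prove that no classifier exceeds it.

We first reduce to one tree. Take a coarse tree with $L/k$ leaves of size $kC$, with $m_i$ constant on each leaf. Cut each of its leaves into $k$ equal pieces, and use the resulting partition for all $T$ trees. A detection that reaches a coarse leaf draws a uniform $j\in\mathbb Z_k$ and goes to piece $j+\tau$ in tree $\tau$. This preserves the margins and (3). It also gives $|w|^2=C/k$, because $w=1/k$ on the coarse leaf.

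Any classifier for this forest gives one for the coarse tree with the same error. Since $(L/k)g_1(kt,ku)=Lg_\kappa(t,u)$, we may assume that $k=T=1$. By passing to subsequences, we may also assume that $(t,u)\to(t_0,u_0)\in[0,\infty]^2$.

*Case 1: $\max(t_0,u_0)=\infty$.* The equal-margin model lies in the class, and $L\min(t,u)\to\infty$. Lemma 1 gives $-\log\epsilon^*\le(\frac12+o(1))L\min(t,u)$. By Lemma 2, this is $(1+o(1))Lg_1$.

In the remaining cases $Ltu\to\infty$ and $L\to\infty$. For fixed $R$, the margins $\delta r_\ell$ are eventually at most $\eta$ in absolute value. Write $\operatorname{var}(r)$ for the empirical variance of $r_1,\dots,r_L$.

*Case 2: the limit is finite and $t_0u_0=0$.* Let $\nu$ be $N(0,s)$ conditioned on $[-R,R]$, where $s>1$ and $R$ is large enough that $Er^2>1$. Let $\Omega=\{\operatorname{var}(r)\ge1\}$.

Since $b\to1$, the total variation distance between $Q$ and $p_y$ tends to zero. The $Q$-averaged posterior moments of $r$ therefore tend to the prior moments. Draw the observations from $Q^L$ and then $r$ from the posterior given $y$. The coordinates of $r$ are i.i.d. and bounded, so $r\in\Omega$ with probability tending to one. Lemma 4 thus applies with $q=1/2$, and Lemma 3 gives

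$$-\log\epsilon^*\le(\tfrac12+o(1))\,Ltu\,J(t_0+u_0).$$

As $R\to\infty$, dominated convergence gives $J(v)\to s^2/(1+sv)$. Now let $s\downarrow1$ and use the first bound of Lemma 2.

*Case 3: the limit is finite and $t_0u_0>0$.* In this case we write $t,u$ for the limits. For $0<\sigma<1/\max(t,u)$, define

$$\Psi(\sigma)=\sigma+\frac{\sigma^2t}{1-\sigma t}+\frac{\sigma^2u}{1-\sigma u}=\frac{\sigma(1-\sigma^2tu)}{(1-\sigma t)(1-\sigma u)} .$$

This function increases continuously from $0$ to $\infty$. Fix a small $\beta>0$ and choose $\sigma$ with $\Psi(\sigma)=1+2\beta$. Put $\zeta=1/\sigma-t-u$, and let $\nu$ have density $e^{-\zeta r^2/2}/z_R$ on $[-R,R]$. The number $\zeta$ may be negative.

In the Gaussian leaf, the posterior of $r$ is $N(\sigma(\sqrt tA+y\sqrt uB),\sigma)$ conditioned on $[-R,R]$. As $R\to\infty$, monotone convergence gives

$$z_Rb\to\sqrt{\frac{2\pi\sigma}{(1-\sigma t)(1-\sigma u)}}. \tag{10}$$

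At the same time, $Q$ tends to the law of independent centered normals with variances $1/(1-\sigma t)$ and $1/(1-\sigma u)$. The $Q$-averaged posterior mean is zero by symmetry. Conditioning on $[-R,R]$ only lowers the posterior second moment, so its $Q$-average tends to $\Psi(\sigma)$ by dominated convergence.

Fix $R$ so large that this average lies in $(1+\beta,1+3\beta)$ and that the logarithms of the two sides of (10) differ by at most $\beta$. Let

$$\Omega=\{r\in[-R,R]^L:\ \operatorname{var}(r)\ge1,\ |r|^2\le(1+4\beta)L\}.$$

By Lemma 3(a) and the law of large numbers, as in Case 2, we can take $q=1/2$ in Lemma 4. A ball of radius $\sqrt{xL}$ in $\mathbb R^L$ has volume at most $(2\pi ex)^{L/2}$. Therefore

$$L^{-1}\log\nu^L(\Omega)\le-\log z_R-\zeta/2+\tfrac12\log(2\pi e)+O(\beta).$$

Apply Lemma 4 and let $\beta\to0$. With $\sigma$ now satisfying $\Psi(\sigma)=1$, we obtain

$$\limsup\frac{-\log\epsilon^*}L\le\frac12\Big[1-\zeta+\log\frac{(1-\sigma t)(1-\sigma u)}\sigma\Big]. \tag{11}$$

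Put $\omega=\sigma\sqrt{tu}<1$. The equation $\Psi(\sigma)=1$ says that $(1-\sigma t)(1-\sigma u)=\sigma(1-\omega^2)$. Equivalently, $\sigma(t+u)=1+\omega^2-\sigma(1-\omega^2)$. Substitution gives

$$1-\zeta=\omega^2(1+\sigma)/\sigma=2f(\omega).$$

The right side of (11) is thus $f(\omega)+\frac12\log(1-\omega^2)$. By (4), this is at most the lower limit of $g_1$ along the sequence. □

Finally, we return to equal margins. We need a theorem of Darroch [2]: if a sum of independent Bernoulli variables has an integer mean, then that integer is a most probable value.

**Proposition 4.** In the equal-margin model, let $\delta\to0$ and $Ltu/(1+t+u)\to\infty$. Then the smallest worst-case error satisfies

$$-\log\epsilon^*=(1+o(1))\,L\,h(t,u).$$

Voting by leaves attains this exponent when $t$ and $u$ stay bounded. Voting damped evidence, with $\kappa=1$ and $\eta=\delta$, attains it when $\max(t,u)\to\infty$.

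**Proof:** We again pass to subsequences. If $\max(t,u)\to\infty$, then Lemmas 1 and 2 and Proposition 2 show that $-\log\epsilon^*$, $Lg_1$ and $Lh$ are all asymptotic to $L\min(t,u)/2$.

Suppose now that $(t,u)$ has a finite limit, and let $\nu$ be uniform on $\{\pm1\}$. For the Gaussian leaf, $-\log b=h(t,u)$. Lemma 3 therefore gives $-\log b=(1+o(1))h$ for the Poisson leaf, and $h$ has order $tu$.

*Upper bound on the error.* The vote (5) equals $\frac12\log(p_+/p_-)$. If $d'$ detections were always available, the counts $N_\ell$ would be independent Poisson variables. Let $b_\pm$ be the mean of $\exp(-y\cdot\text{vote})$ at a leaf with $s_\ell=\pm1$. Then $(b_++b_-)/2=b$. The Chernoff bound gives error at most

$$(b_+b_-)^{L/2}+P(d'>d)\le b^L+e^{-c\delta d}.$$

The last term is negligible, as in Lemma 4.

*Lower bound on the error.* We apply Lemma 4 with $\Omega=\{\sum_\ell r_\ell=0\}$, for which $\nu^L(\Omega)\le L^{-1/2}$. It suffices to show that $q=L^{-1/2}e^{-o(Ltu)}$ is admissible.

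Take $X$ and $W$ as in Lemma 3. Under $\bar p=(p_++p_-)/2$ they are independent, $X$ is symmetric, and $EW=0$. Also $Q=\bar p\sqrt{1-X^2W^2}/b$. Given $y$, the posterior mean of $r$ is

$$a=\frac{X+yW}{1+yXW}=\tanh\big(\theta S+y(\theta N-\mu\delta)\big).$$

Dropping terms that are odd in $X$, and subtracting $yE[W(1-X^2)]=0$, gives

$$b\,E_Qa=y\,E\Big[W(1-X^2)\big((1-X^2W^2)^{-1/2}-1\big)\Big].$$

The integrand is at most $X^2W^2$ in absolute value, so $E_Qa=O(tu)$. If $tu$ has a positive limit, then $E_Qa\to0$ by Lemma 3(a) and the symmetry of the Gaussian leaf. In both cases $(E_Qa)^2=o(tu)$.

Put $M=\sum_\ell a_\ell$ and $V=\sum_\ell(1-a_\ell^2)$. Then

$$E_{Q^L}M^2\le L+o(L^2tu)=o(L^2tu).$$

The argument of the hyperbolic tangent in $a$ has bounded second moment under $\bar p$, and $Q\le\bar p/b$. Hence $V\ge cL$ with probability tending to one, for some $c>0$. Consequently $M/V\to0$ and $M^2/V=o(Ltu)$ in probability.

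Under the posterior, the $r_\ell$ are independent signs. Their sum has log-moment generating function

$$\psi(x)=\sum_\ell\log(\cosh x+a_\ell\sinh x).$$

We have $\psi'(0)=M$, and $\psi''(x)\ge e^{-2|x|}V\ge V/8$ for $|x|\le1$. If $8|M|\le V$, then $\psi'$ vanishes at some $x$ with $|x|\le8|M|/V$. By convexity, $\psi(x)\ge xM\ge-8M^2/V$.

Tilt the posterior by $e^{x\sum r_\ell}$. The number of positive signs then has mean $L/2$ and variance at most $L/4$. By Chebyshev's inequality, at most $3\sqrt L$ values carry probability at least $3/4$. By Darroch's theorem, the value $L/2$ has probability at least $1/(4\sqrt L)$. Undoing the tilt gives

$$\Pi_y\ge\frac{e^{-8M^2/V}}{4\sqrt L}$$

for each $y$, which supplies the required $q$. □

## 6. Conclusion

We have replaced the error bound for voting evidence by one that accounts for shared leaf classes, repeated visits to a leaf, and overlap between trees. The bound holds at every sample size for a centered and damped vote. For weak margins it has the optimal leading constant, both for single trees and for the forests of Proposition 3. We have also found the optimal weak-margin exponent for equal margins, and the point at which decisions overtake undamped evidence. The analysis assumes two classes and trees chosen independently of the stored labels. It does not cover trees grown on those same labels, and it does not give the optimal constant when the margins are large.
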